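# Nuclear Norm Minimization via Cross-Shaped Active Subspaces: Linear Convergence without Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an active subspace method for nuclear norm regularization whose outer iterations converge globally and linearly for every finite convex loss that is bounded below. The loss may be non-smooth, and no growth condition, uniqueness or strict complementarity is needed. Each iteration solves a convex sub-problem with at most $r(m+n)$ degrees of freedom, where $r$ is the active dimension. It then updates the subspaces by a warm-started randomized power method, so the guarantee holds with high probability. The rate depends only on the regularization parameter, a threshold chosen by the user, and the spectral norm of the subgradients. We show that this rate is optimal, up to a constant in the exponent, for deterministic methods that use certified sub-problem answers in high dimension. We also show that deterministic methods using the usual $r\times r$ sub-problems cannot attain it. For differentiable losses, one power step per iteration suffices locally.

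## 1. Introduction

We study the problem

$$
\min_{X\in\mathbb R^{m\times n}} F(X)=f(X)+\lambda\|X\|_*, \tag{1}
$$

where $\lambda>0$ and $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and bounded below. These assumptions hold throughout the paper.

Hsieh & Olsen (2014) solve (1) by alternately selecting column and row subspaces and minimizing $F$ over matrices $USV^\top$. Their main result, Theorem 9, states that this method converges when the subspaces come from the power method, with an asymptotically linear rate. The factor in their proof is $1-g/(2\lambda)$, where $g$ is the gap between $\lambda$ and the first singular value of $X^*-\nabla f(X^*)$ below it. The argument uses a Lipschitz gradient, a unique optimum, a non-singular start for the power method, and strict complementarity, meaning that $\lambda$ is not a singular value of $X^*-\nabla f(X^*)$.

We remove all four assumptions and make the rate global. This takes two changes to the method. We minimize over the *cross* $\{UA+BV^\top\}$ instead of the *block* $\{USV^\top\}$, and we select the subspaces from a running average of subgradients. Let $M$ bound the spectral norms of the subgradients of $f$ on $\{F\le F(0)\}$; such a bound always exists. Our contributions are as follows.

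- **A global linear rate (Theorem 4).** With high probability, $O((1+M/\lambda)\log(1/\epsilon))$ sub-problems give error $\epsilon\lambda\|X^*\|_*$. The active dimension is at most the number of singular values of the averaged subgradient above $\lambda/2$. A higher threshold gives a smaller dimension bound and a slower rate.
- **One power step (Theorem 5).** If $f$ is differentiable and the starting subspace is close enough to the optimal one, a single power step per iteration gives the asymptotic factor $1-g/(2\lambda)$. No Lipschitz gradient, uniqueness or strict complementarity is used.
- **Lower bounds (Theorems 6 and 7).** For $M\ge4\lambda$, deterministic methods in high dimension need $\Omega((M/\lambda)\log(1/\epsilon))$ certified cross answers, as defined in Section 2. With block sub-problems, their worst-case error after $T$ iterations is $\Omega(\lambda\|X^*\|_*/T)$, even when $M=\sqrt2\lambda$.

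Like Theorem 9 of Hsieh & Olsen (2014), these results count outer iterations. Our sub-problems are larger than theirs, and we make no claim about total running time.

**Related work.** Known linear rates for (1) and its constrained versions rest on additional regularity.

- For proximal gradient, the usual tool is an error bound. It holds for structured smooth losses under strict complementarity and can fail otherwise (Zhou & So, 2017).
- Low-rank Frank–Wolfe methods converge linearly for smooth losses under strong convexity (Allen-Zhu et al., 2017), or under quadratic growth and strict complementarity (Ding et al., 2020; Garber, 2025). Garber (2026) removes strict complementarity, but requires smoothness, quadratic growth and a common rank for all solutions.
- Lee et al. (2022) combine inexact proximal steps with factorization. For smooth losses they obtain sublinear rates in general and faster rates under a Kurdyka–Łojasiewicz condition.
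- For non-smooth problems, Garber & Kaplan (2022) obtain sublinear rates with low-rank SVDs. Linear rates are known under sharpness (Charisopoulos et al., 2021) and, for semidefinite programs, under strict complementarity (Ding & Grimmer, 2023).

Several of our ingredients come from earlier work. Moving a feasible dual point toward the dual solution of a restricted problem is a stabilization idea from column generation (Wentges, 1997; Ben-Ameur & Neto, 2007). The closest analysis is that of the Blitz working set method (Johnson & Guestrin, 2018), which proves gap contraction for finitely many constraints and a strongly convex dual. Sub-problems over a cross appear in rank-constrained least squares (Luo et al., 2020). Our power method analysis builds on randomized subspace iteration (Halko et al., 2011; Musco & Musco, 2015) and the argument of Davis & Kahan (1970). What we add is the matrix inequality (4). It makes a cross behave like a working set for the spectral norm constraint, and a warm start restores it at a cost that does not depend on the current error.

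**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. We set $N=m+n$ and $F^*=\min F$.

## 2. Background Material

The level sets of $F$ are compact, so $F$ has a minimizer on every linear space $\mathcal T$ of matrices. We call $(X,G)$ a *certified answer* for $\mathcal T$ if

$$
f(Y)\ge F(X)-\langle G,Y\rangle\quad\text{for all }Y\in\mathbb R^{m\times n}, \tag{2}
$$

$$
G-\lambda W\perp\mathcal T\quad\text{for some }W\text{ with }\|W\|\le1. \tag{3}
$$

These conditions imply $F(Y)\ge F(X)$ for every $Y\in\mathcal T$. The definition does not require $X\in\mathcal T$.

**Lemma 1.** *If $X$ minimizes $F$ on $\mathcal T$, then $(X,G)$ is a certified answer for some $G\in-\partial f(X)$.*

For differentiable $f$ this is $G=-\nabla f(X)$. In general, $G$ is a dual solution of the sub-problem.

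Given subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$ with bases $U$ and $V$, their cross is

$$
\mathcal C(\mathcal U,\mathcal V)=\{UA+BV^\top\},\qquad\text{with}\qquad \mathcal C(\mathcal U,\mathcal V)^\perp=\{E:U^\top E=0,\ EV=0\}.
$$

If both subspaces have dimension at most $r$, every matrix in the cross has rank at most $2r$. It takes $O(rN)$ memory, one of its entries costs $O(r)$ operations, and its nuclear norm reduces to an SVD of size at most $2r$.

We handle left and right singular vectors together through

$$
\mathcal D(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},
$$

whose nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(G)$. A matrix $R$ with $N$ rows and orthonormal columns *covers $\bar G$ with margin $\gamma>0$* if

$$
\lambda I-\mathcal D(\bar G)\succeq\gamma\,(I-RR^\top). \tag{4}
$$

In particular, (4) implies $\|\bar G\|\le\lambda$.

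## 3. The Proposed Method

The method has one parameter $\delta\in(0,\lambda)$. It keeps the directions in which the averaged subgradient exceeds $\lambda-\delta$.

**Algorithm 1: Cross-shaped active subspace selection**

*Input:* $\lambda$, $\delta$, and a failure probability $p\in(0,1)$. Set $\bar G_0=0$ and let $R_0$ have no columns. For $t=0,1,\dots$:

1. Let $\mathcal U_t$ and $\mathcal V_t$ be the column spaces of the first $m$ and the last $n$ rows of $R_t$.
2. Minimize $F$ on $\mathcal C(\mathcal U_t,\mathcal V_t)$, obtaining $(X_t,G_t)$ as in Lemma 1.
3. Choose any $M_t\ge\|G_t\|$, and set
$$\eta_t=\frac{\delta}{2\delta+4\lambda+4M_t},\qquad \bar G_{t+1}=(1-\eta_t)\bar G_t+\eta_tG_t.$$
4. Compute $R_{t+1}$ by Algorithm 2 with input $\big(\bar G_{t+1},\,R_t,\,p/(2(t+1)^2)\big)$.

**Algorithm 2: Warm-started power method**

*Input:* $(\bar G,R,p)$. Set $S=\lambda I-\mathcal D(\bar G)$, $H=2\lambda I-S$, and

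$$q=\Big\lceil\frac{16\lambda}{\delta}\ln\frac{150\lambda N^4}{\delta p^2}\Big\rceil.$$

For $b=1,2,4,\dots$:

1. Draw a standard Gaussian $\Omega\in\mathbb R^{N\times b}$, and compute $\mathcal Y=\operatorname{range}(H^q[R,\Omega])$.
2. Diagonalize the compression of $S$ to $\mathcal Y$. Let $R'$ contain the orthonormal eigenvectors whose eigenvalues are less than $\delta$.
3. If $R'$ has fewer than $b$ columns, return $R'$.

The *exact variant* of Algorithm 1 instead takes $R_{t+1}$ to be the eigenvectors of $\mathcal D(\bar G_{t+1})$ with eigenvalues above $\lambda-\delta$. It is deterministic.

Step 4 accesses $\bar G_{t+1}$ only through matrix-vector products. In matrix completion, this matrix is supported on the observed entries. Also, $F(X_t)\le F(0)$ because every cross contains $0$. Subgradients of $f$ are bounded on this level set, so the $M_t$ can always be chosen bounded.

## 4. Convergence Analysis

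The analysis follows the margin through one iteration. Averaging uses up half of it, and the power method restores it.

**Lemma 2.** *If $R_t$ covers $\bar G_t$ with margin $\delta/2$, then $R_t$ covers $\bar G_{t+1}$ with margin $\delta/4$.*

**Lemma 3.** *Suppose $R$ has $r$ columns and covers $\bar G$ with margin $\delta/4$. Let $k=\#\{i:\sigma_i(\bar G)>\lambda-\delta\}$. Algorithm 2 returns at most $k$ columns, using $O(q(r+k+1))$ matrix-vector products. With probability at least $1-p$, its output covers $\bar G$ with margin $\delta/2$.*

Lemma 3 assumes no gap between singular values, and its conclusion has no additive error. We can now state the main result. Let $r_t$ be the number of columns of $R_t$.

**Theorem 4.** *Let $f$ be finite, convex and bounded below. Suppose $M_t\le M$ for all $t$, and put $\eta=\delta/(2\delta+4\lambda+4M)$. With probability at least $1-p$, and always for the exact variant, the following hold for all $t\ge0$ and every minimizer, with SVD $X^*=\sum_i\sigma_i^*u_iv_i^\top$.*

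*(a) The objective converges linearly:*

$$
F(X_t)-F^*\le\frac{(1-\eta)^{t+1}}{\eta}\,\lambda\|X^*\|_*,\qquad
\min_{s\le t}F(X_s)-F^*\le\frac{\lambda\|X^*\|_*}{(1-\eta)^{-(t+1)}-1}.
$$

*(b) The active subspaces capture $X^*$ at the same rate:*

$$
\sum_i\sigma_i^*\big(\operatorname{dist}(u_i,\mathcal U_t)^2+\operatorname{dist}(v_i,\mathcal V_t)^2\big)\le\frac{4\lambda}{\delta}(1-\eta)^t\|X^*\|_*.
$$

*(c) The active dimension satisfies*

$$
r_t\le\#\{i:\sigma_i(\bar G_t)>\lambda-\delta\}\le\frac{\sup_s\|G_s\|_F^2}{(\lambda-\delta)^2}.
$$

*(d) If $f$ is differentiable, then $G_t$ and $\bar G_t$ converge to $G^*=-\nabla f(X^*)$, and $r_t\le\#\{i:\sigma_i(G^*)\ge\lambda-\delta\}$ for all large $t$. If also $M_t\le2\|G_t\|$ for all $t$, then*

$$\limsup_{t\to\infty}\,(F(X_t)-F^*)^{1/t}\le1-\frac{\delta}{14\lambda}.$$

Taking $\delta=\lambda/2$ gives $\eta=\lambda/(10\lambda+8M)$, and hence the iteration count in the introduction.

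As an example, consider the multiclass hinge loss averaged over feature vectors of norm at most one. Its subgradients have Frobenius norm at most $\sqrt2$. The method then needs $O((1+1/\lambda)\log(1/\epsilon))$ iterations with $r_t\le8/\lambda^2$, whatever the numbers of samples, features and classes. For non-smooth losses we bound $r_t$ only by (c), which may be much larger than $\operatorname{rank}(X^*)$.

The sub-problems can also be solved approximately. Suppose (3) holds, and (2) holds with $F(X_t)-\xi$ in place of $F(X_t)$. Then the first bound in (a) increases by at most $\xi/\eta$ (see Section 6.4).

For differentiable losses, neither averaging nor random vectors are needed near the solution.

**Theorem 5.** *Let $f$ be differentiable, convex and bounded below. Let $k\ge1$ satisfy $\sigma_k(G^*)>\sigma_{k+1}(G^*)$, and put $g=\lambda-\sigma_{k+1}(G^*)$. Replace steps 3 and 4 of Algorithm 1 by the single power step*

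$$
R_{t+1}=\text{an orthonormal basis of }\operatorname{range}\big((\lambda I+\mathcal D(G_t))R_t\big). \tag{5}
$$

*If $\operatorname{range}(R_0)$ has dimension $k$ and is sufficiently close to the top-$k$ eigenspace of $\mathcal D(G^*)$, then*

$$
\limsup_{t\to\infty}\,(F(X_t)-F^*)^{1/t}\le1-\frac{g}{2\lambda}.
$$

*If $k$ is the multiplicity of $\lambda$ as a singular value of $G^*$ and $\delta<g$, then on the event of Theorem 4 every sufficiently late $R_t$ from Algorithm 1 is such a starting point.*

## 5. Lower Bounds

We consider deterministic methods that choose subspaces $\mathcal U_t,\mathcal V_t$ of dimension at most $r$. They learn about $f$ only through the answers $(X_t,G_t)$ and the values $F(X_t)$. Both constructions use resisting oracles (Nemirovski & Yudin, 1983), and the second also uses local smoothing (Guzmán & Nemirovski, 2015).

**Theorem 6.** *Let $M>2\lambda$ and $m=n\ge2r+T+2$. For every such method there is a convex loss, bounded below, with the following properties. Its subgradients have spectral norm at most $M$ and Frobenius norm at most $\sqrt{M^2+\lambda^2}$. Problem (1) has a rank-one minimizer $X^*$. The method's cross queries have certified answers with*

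$$
F(X_t)-F^*=(1-2\lambda/M)^t\,\lambda\|X^*\|_*,\qquad t=0,\dots,T.
$$

*No point of the $t$-th cross has smaller error.*

The proof of Theorem 4(a) uses only (2) and (3), so it applies to the same oracle. For $M\ge4\lambda$, the worst-case number of certified answers in high dimension is therefore $\Theta((M/\lambda)\log(1/\epsilon))$. The oracle in Theorem 6 may return a point outside the requested cross. If the method keeps the column spaces of all earlier $G_s$ in $\mathcal U_t$, the returned point is an exact minimizer inside the cross.

The next result explains why we enlarge the sub-problem.

**Theorem 7.** *Let $T\ge1$ and $n\ge(r+1)T+1$. Suppose the method receives the exact minimizer and its gradient on each of $T$ blocks $\{U_tSV_t^\top\}$. There is a convex loss, bounded below and with Lipschitz gradient, such that $\|\nabla f\|\le\sqrt2\lambda$, every minimizer has $\|X^*\|_*\le\sqrt2$, and*

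$$
F(X_t)-F^*\ge\frac{\lambda}{3T},\qquad t=1,\dots,T.
$$

The Lipschitz constant of this gradient grows with $T$. Thus the theorem rules out a global linear rate for block methods that depends only on $M/\lambda$. It does not rule out rates that depend on smoothness.

## 6. Appendix

### 6.1. Proof of Lemma 1

*Proof.* Both terms of $F$ are finite and convex. Optimality on $\mathcal T$ therefore gives $G\in-\partial f(X)$ and $W\in\partial\|X\|_*$ with $G-\lambda W\perp\mathcal T$, which is (3). Since $X\in\mathcal T$, we have $\langle G,X\rangle=\lambda\langle W,X\rangle=\lambda\|X\|_*$. Hence

$$f(Y)\ge f(X)-\langle G,Y-X\rangle=F(X)-\langle G,Y\rangle.\qquad\square$$

### 6.2. Proof of Lemma 2

*Proof.* Let $Q=I-R_tR_t^\top$, and write $G_t=\lambda W+E$ as in (3). The matrix $E$ annihilates $\mathcal V_t$ and $E^\top$ annihilates $\mathcal U_t$, so $\mathcal D(E)R_t=0$. Consequently

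$$\mathcal D(E)=Q\mathcal D(E)Q\preceq(\lambda+M_t)Q.$$

Since $\mathcal D(W)\preceq I$, it follows that $\lambda I-\mathcal D(G_t)\succeq-(\lambda+M_t)Q$. Averaging this with the hypothesis gives

$$
\lambda I-\mathcal D(\bar G_{t+1})\succeq\Big((1-\eta_t)\frac\delta2-\eta_t(\lambda+M_t)\Big)Q=\frac\delta4\,Q.\qquad\square
$$

### 6.3. Proof of Lemma 3

*Proof.* Put $P=RR^\top$, $Q=I-P$ and $|x|_S=(x^\top Sx)^{1/2}$. By hypothesis, $0\preceq S\preceq2\lambda I$ and

$$
\|Qx\|\le2\delta^{-1/2}|x|_S\quad\text{for all }x. \tag{6}
$$

Exactly $k$ eigenvalues of $S$ are less than $\delta$. By interlacing, $R'$ always has at most $k$ columns. The algorithm therefore stops with $b\le\max(1,2k)\le N$. Computing $H^qR$ only once gives the stated cost.

**The random event.** Fix an orthonormal eigenbasis of $S$, with eigenvalues $s_1\le\dots\le s_N$. Let $\Pi_b$ project onto its first $b$ vectors, and let $\Omega_1\in\mathbb R^{b\times b}$ hold the corresponding coordinates of $\Omega$. Set $p'=p/(2N)$.

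The distance from one column of $\Omega_1$ to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-p'$, all these distances exceed $p'/N$. Their reciprocals are the row norms of $\Omega_1^{-1}$, so in that case $\|\Omega_1^{-1}\|\le N^{3/2}/p'$. Markov's inequality gives $\|\Omega\|_F\le N/\sqrt{p'}$ with probability at least $1-p'$.

Take a union bound over the at most $N$ trials. With probability at least $1-p$, every $\Omega_1$ is invertible and

$$
\|z\|\le\Lambda\|\Pi_bz\|\quad\text{for all }z\in\operatorname{range}(\Omega),\qquad\text{where }\Lambda=3N^4/p^2. \tag{7}
$$

We work on this event. Put $\rho=(1-\delta/(16\lambda))^q$. The choice of $q$ gives

$$
\rho\Lambda\le\frac{\delta}{50\lambda},\qquad
\Big(\frac{2\lambda-7\delta/8}{2\lambda-3\delta/4}\Big)^q\le\rho,\qquad
\Big(\frac{2\lambda-3\delta/4}{2\lambda-5\delta/8}\Big)^q\le\rho. \tag{8}
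$$

**At termination, $s_b>3\delta/4$.** Suppose instead that $s_b\le3\delta/4$. The space $\operatorname{range}(H^q\Omega)$ then has dimension $b$. Let $y\ne0$ belong to it. By (7) and (8), the component of $y$ on eigenvalues of $S$ above $7\delta/8$ has norm at most $\rho\Lambda\|y\|$. Hence

$$
y^\top Sy\le\big(7\delta/8+2\lambda\rho^2\Lambda^2\big)\|y\|^2<\delta\|y\|^2.
$$

By the min–max principle, $R'$ has at least $b$ columns. This contradicts termination.

**The space $\mathcal Y$ has small relative error.** Let $\mathcal E$ be spanned by the eigenvectors of $S$ with eigenvalues at most $5\delta/8$. Given $x\in\mathcal E$, take $\tilde x\in\mathcal E$ with $H^q\tilde x=x$. Then $|\tilde x|_S\le(2\lambda-5\delta/8)^{-q}|x|_S$.

Choose $z\in\operatorname{range}(\Omega)$ with $\Pi_bz=\Pi_bQ\tilde x$. By (7), $\|z-Q\tilde x\|\le2\Lambda\|Q\tilde x\|$. The vector $y=H^q(P\tilde x+z)$ lies in $\mathcal Y$, and

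$$y-x=H^q(z-Q\tilde x).$$

Since $\Pi_b(z-Q\tilde x)=0$, only eigenvalues of $S$ above $3\delta/4$ contribute to the right side. Using (6) and (8),

$$
\operatorname{dist}(x,\mathcal Y)\le\frac{4\rho\Lambda}{\sqrt\delta}|x|_S\le\alpha|x|_S,\qquad\text{where }\alpha=\frac{2\sqrt\delta}{25\lambda}. \tag{9}
$$

**Discarding directions preserves this property.** Let $P'=R'R'^\top$, let $P_{\mathcal Y}$ project onto $\mathcal Y$, and put $J=P_{\mathcal Y}-P'$. By construction, $JSP'=0$ and $JSJ\succeq\delta J$. Thus $JSJx=JSx-JS(I-P_{\mathcal Y})x$, and (9) yields

$$
\delta\|Jx\|\le\|JSx\|+2\lambda\alpha|x|_S\qquad(x\in\mathcal E). \tag{10}
$$

In particular, $J$ vanishes on $\ker S$. So there is a smallest finite $\theta\ge0$ with $\|Jx\|\le\theta|x|_S$ on $\mathcal E$. For $x\in\mathcal E$ we have $Sx\in\mathcal E$ and $|Sx|_S\le(5\delta/8)|x|_S$. Therefore (10) gives $\delta\theta\le(5\delta/8)\theta+2\lambda\alpha$, that is, $\theta\le32/(75\sqrt\delta)$.

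Let $Q'=I-P'$. For $x\in\mathcal E$ we now have

$$\|Q'x\|\le(\alpha+\theta)|x|_S\le\sqrt{2/(5\delta)}\,|x|_S.$$

Split an arbitrary vector as $x=x_1+x_2$, with $x_1\in\mathcal E$ and $x_2\perp\mathcal E$. Then $|x|_S^2=|x_1|_S^2+|x_2|_S^2$, and Cauchy–Schwarz gives

$$
\|Q'x\|\le\sqrt{\tfrac{2}{5\delta}}\,|x_1|_S+\sqrt{\tfrac{8}{5\delta}}\,|x_2|_S\le\sqrt{\tfrac2\delta}\,|x|_S.
$$

This is $S\succeq(\delta/2)Q'$. $\square$

### 6.4. Proof of Theorem 4

*Proof.* Write $S_t=\lambda I-\mathcal D(\bar G_t)$ and $Q_t=I-R_tR_t^\top$. Initially $S_0=\lambda I\succeq(\delta/2)Q_0$. Apply Lemmas 2 and 3 at each iteration, conditionally on the past. Since $\sum_{t\ge0}p/(2(t+1)^2)<p$, with probability at least $1-p$ we have

$$
S_t\succeq(\delta/2)Q_t\quad\text{for all }t. \tag{11}
$$

For the exact variant, Lemma 2 gives $S_{t+1}\succeq0$ and hence $S_{t+1}\succeq\delta Q_{t+1}$. So (11) always holds in that case.

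Define the unit vectors $w_i=(u_i;v_i)/\sqrt2$ and the matrix $Z^*=\sum_i\sigma_i^*w_iw_i^\top\succeq0$. For every $G$,

$$
\langle\lambda I-\mathcal D(G),Z^*\rangle=\lambda\|X^*\|_*-\langle G,X^*\rangle.
$$

Let $h_t=F(X_t)-F^*\ge0$. Taking $Y=X^*$ in (2) gives

$$
\langle\lambda I-\mathcal D(G_t),Z^*\rangle\le-h_t. \tag{12}
$$

Put $d_t=\langle S_t,Z^*\rangle$. By (11), (12) and the averaging step,

$$
d_0=\lambda\|X^*\|_*,\qquad 0\le d_{t+1}\le(1-\eta_t)d_t-\eta_th_t. \tag{13}
$$

**(a)** Since $\eta_t\ge\eta$, (13) gives $d_t\le(1-\eta)^td_0$ and $h_t\le(1-\eta)d_t/\eta$. This is the first bound.

For the second, let $h=\min_{s\le t}h_s$. For $s\le t$, (13) implies $d_{s+1}+h\le(1-\eta)(d_s+h)$. Hence $h\le(1-\eta)^{t+1}(d_0+h)$, and rearranging gives the claim.

**(b)** We have $\operatorname{range}(R_t)\subseteq\mathcal U_t\times\mathcal V_t$. The left side of (b) is therefore at most $2\langle Q_t,Z^*\rangle$, which is at most $4d_t/\delta$ by (11).

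**(c)** The first inequality is part of Lemma 3, and is immediate for the exact variant. The second holds because $\bar G_t$ is a convex combination of $0$ and the $G_s$.

**(d)** We first check that $\nabla f$ is constant on the solution set. For any $X$,

$$
F(X)-F^*=\big[f(X)-f(X^*)+\langle G^*,X-X^*\rangle\big]+\big[\lambda\|X\|_*-\langle G^*,X\rangle\big],
$$

and both brackets are nonnegative. Every minimizer of $F$ therefore minimizes $f+\langle G^*,\cdot\rangle$, and so has gradient $-G^*$.

A differentiable convex function has a continuous gradient. Compactness of the level sets then gives

$$
\omega(h):=\sup\{\|\nabla f(X)+G^*\|:F(X)\le F^*+h\}\to0\quad\text{as }h\to0. \tag{14}
$$

By (a), $G_t\to G^*$. Since $\eta_t\ge\eta$, also $\bar G_t\to G^*$. The bound on $r_t$ follows from (c) and continuity of singular values.

Finally, $\|G^*\|\le\lambda$. If $M_t\le2\|G_t\|$, then $\liminf\eta_t\ge\delta/(2\delta+12\lambda)\ge\delta/(14\lambda)$, and (13) gives the asymptotic rate. $\square$

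With an error $\xi$ in (2), inequality (11) is unchanged and the right side of (13) gains the term $\eta_t\xi$. Induction gives $d_t\le(1-\eta)^td_0+\xi$. Hence $\eta_th_t\le(1-\eta)^{t+1}d_0+\xi$, as claimed in Section 4.

### 6.5. Proof of Theorem 5

*Proof.* Let $P_t=R_tR_t^\top$, $Q_t=I-P_t$ and $\Gamma_t=\mathcal D(G_t)$. With $Z^*$ and $h_t$ as in Section 6.4, define

$$\mu_t=\langle Q_t,Z^*\rangle,\qquad \beta_t=\max\{0,\lambda_{\max}(Q_t\Gamma_tQ_t)\}.$$

We first prove that every step of (5) satisfies

$$
2\lambda\mu_{t+1}+h_t\le(\lambda+\beta_t)\mu_t. \tag{15}
$$

Write $G_t=\lambda W+E$ as in (3), and set $K=(I+\mathcal D(W))/2$, so that $0\preceq K\preceq I$. As in Lemma 2, $\mathcal D(E)P_t=0$. It follows that $\operatorname{range}(P_{t+1})=\operatorname{range}(KP_t)$ and

$$
\Gamma_t=2\lambda(K-Q_tKQ_t)-\lambda P_t+Q_t\Gamma_tQ_t. \tag{16}
$$

Let $\Pi$ project onto $\operatorname{range}(K^{1/2}P_t)$, and use the Nyström decomposition

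$$K=K^{1/2}\Pi K^{1/2}+K^{1/2}(I-\Pi)K^{1/2}.$$

The first term is at most $I$ and has range inside $\operatorname{range}(KP_t)$, so it is at most $P_{t+1}$. The second is at most $K$ and annihilates $\operatorname{range}(P_t)$, so it is at most $Q_tKQ_t$. Substituting these bounds in (16) gives

$$\lambda I-\Gamma_t\succeq2\lambda Q_{t+1}-(\lambda+\beta_t)Q_t.$$

Taking the inner product with $Z^*$ and using (12) proves (15).

Next we show that the subspace stays near the top-$k$ eigenspace of $\mathcal D(G^*)$. Let $P^*$ project onto that eigenspace. Let $\theta_t$ be the tangent of the largest principal angle between the ranges of $P_t$ and $P^*$. Put

$$\omega_t=\|G_t-G^*\|,\qquad a=\lambda+\sigma_k(G^*),\qquad c=\lambda+\sigma_{k+1}(G^*)<a.$$

Suppose $P_t$ has rank $k$, $\theta_t\le1$ and $2\omega_t<a$. For $x\in\operatorname{range}(P_t)$ we have $\|x\|\le2\|P^*x\|$. The vector $y=(\lambda I+\Gamma_t)x$ therefore satisfies

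$$\|P^*y\|\ge(a-2\omega_t)\|P^*x\|,\qquad\|(I-P^*)y\|\le(c\theta_t+2\omega_t)\|P^*x\|.$$

Also, a unit vector orthogonal to $\operatorname{range}(P_t)$ has a $P^*$-component of norm at most $\theta_t$. Hence $P_{t+1}$ has rank $k$, and

$$
\theta_{t+1}\le\frac{c\theta_t+2\omega_t}{a-2\omega_t},\qquad\beta_t\le\lambda-g+\lambda\theta_t^2+\omega_t. \tag{17}
$$

Let $M'$ bound $\|\nabla f\|$ on $\{F\le F(0)\}$. Then $\beta_t\le M'$, so (15) gives $h_t\le(\lambda+M')\mu_t$. Choose three constants in turn:

1. $\bar\theta\in(0,1]$ with $\lambda\bar\theta^2\le g/4$;
2. $\bar\omega\in(0,g/4]$ with $c\bar\theta+2\bar\omega\le(a-2\bar\omega)\bar\theta$;
3. $\bar\mu>0$ with $\omega((\lambda+M')\bar\mu)\le\bar\omega$, which exists by (14).

Suppose $\theta_t\le\bar\theta$ and $\mu_t\le\bar\mu$. Then $\omega_t\le\bar\omega$, and (15) and (17) give

$$\theta_{t+1}\le\bar\theta,\qquad\mu_{t+1}\le\Big(1-\frac g{4\lambda}\Big)\mu_t.$$

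Since $\langle\lambda I-\mathcal D(G^*),Z^*\rangle=0$ and both matrices are positive semidefinite, $\operatorname{range}(Z^*)\subseteq\operatorname{range}(P^*)$. Thus $\mu_0\le\theta_0^2\|X^*\|_*$, and the induction starts whenever $\theta_0$ is small enough.

It follows that $\mu_t$, $h_t$ and $\omega_t$ tend to zero. By (17), $\theta_t\to0$ and $\limsup\beta_t\le\lambda-g$. Now (15) gives the factor $1-g/(2\lambda)$.

For the last claim, let $k$ be the multiplicity of $\lambda$ and consider Algorithm 1. By Theorem 4(d), $P^*S_tP^*\to0$, so (11) gives $Q_tP^*\to0$. When $\delta<g$, the same part gives $r_t\le k$ for large $t$. Therefore $r_t=k$ eventually, and $P_t\to P^*$. $\square$

### 6.6. Proof of Theorem 6

*Proof.* Put $\theta=2\lambda/M$, $\tau_t=(1-\theta)^t$ and $c_t=1-\tau_t$. After query $t$, choose a unit vector $a_t$ orthogonal to $\mathcal U_t$, $\mathcal V_t$ and $a_0,\dots,a_{t-1}$. Define

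$$z_t=\sum_{s<t}\sqrt{\theta\tau_s}\,a_s,$$

so that $\|z_t\|^2=c_t$. Report the value $\lambda\tau_t$ and the answer

$$
X_t=z_tz_t^\top,\qquad G_t=\lambda\,z_tz_t^\top/c_t+M\,a_ta_t^\top,
$$

where the first term of $G_0$ is zero. Condition (3) holds because $a_ta_t^\top$ is orthogonal to the requested cross.

After query $T$, choose a unit vector $a_{T+1}$ orthogonal to the earlier ones. Let $u=z_{T+1}+\sqrt{\tau_{T+1}}\,a_{T+1}$, which is a unit vector. Define $\ell_s(X)=\lambda\tau_s-\langle G_s,X\rangle$ and

$$
f(X)=\max\Big\{-\lambda,\ -\lambda u^\top Xu,\ \max_{0\le s\le T}\ell_s(X)\Big\}.
$$

This loss is convex and bounded below, and its subgradients have the stated norms. The second piece gives $F\ge0$. Moreover,

$$\ell_s(uu^\top)=\lambda\tau_s-\lambda c_s-M\theta\tau_s=-\lambda.$$

Thus $X^*=uu^\top$ is a minimizer, with $F^*=0$ and $\|X^*\|_*=1$.

It remains to check that $\ell_t(X_t)=\lambda(\tau_t-c_t)$ is the largest piece at $X_t$.

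1. For $s<t$, the preceding computation gives $\ell_s(X_t)=-\lambda\le\ell_t(X_t)$. This also covers the constant piece.
2. For $s>t$, we have $\ell_s(X_t)=\lambda(\tau_s-c_t^2/c_s)$. Hence $\ell_t(X_t)-\ell_s(X_t)=\lambda(c_s-c_t)^2/c_s\ge0$.
3. The piece $-\lambda u^\top X_tu$ equals $-\lambda c_t^2=\ell_t(X_t)-\lambda\tau_t^2$.

Therefore $F(X_t)=\ell_t(X_t)+\lambda c_t=\lambda\tau_t$, and (2) is the inequality $f\ge\ell_t$.

Finally, if $\mathcal U_t$ contains the column spaces of all earlier $G_s$, then it contains $z_t$. In that case $X_t$ lies in the cross. $\square$

### 6.7. Proof of Theorem 7

*Proof.* Set $s=\sqrt{1+1/T}$ and $\kappa=1/(12T^2)$, and fix a unit vector $a_0\in\mathbb R^n$. After query $t$, choose a unit vector $a_t$ orthogonal to $a_0,\dots,a_{t-1}$ and to $\mathcal V_1,\dots,\mathcal V_t$. Define

$$
\phi_t(x)=\lambda\max\Big\{-s^2,\ \max_{1\le j\le t}\big(-(a_0+a_j)^\top x-j\kappa\big)\Big\},
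$$

$$
\psi_t(x)=\min_y\Big\{\phi_t(y)+\frac{2\lambda}{\kappa}\|x-y\|^2\Big\}.
$$

The function $\phi_t$ is convex and $\sqrt2\lambda$-Lipschitz. Its Moreau envelope $\psi_t$ is therefore convex, with a Lipschitz gradient of norm at most $\sqrt2\lambda$. It satisfies $\phi_t-\lambda\kappa/4\le\psi_t\le\phi_t$ and $\psi_t\ge-\lambda s^2$. The minimizing $y$ lies within distance $\kappa/(2\sqrt2)$ of $x$.

Answer query $t$ using the loss $\psi_t(X^\top e_1)$, and let the final loss be $f(X)=\psi_T(X^\top e_1)$. For $j>t$, the vector $a_j-a_t$ is orthogonal to $\mathcal V_t$. So piece $t$ dominates piece $j$ at all points within distance $\kappa/\sqrt2$ of $\mathcal V_t$. Hence $\psi_T=\psi_t$ near $\mathcal V_t$, and every answer is correct for $f$.

For $X$ in block $t$, the vector $x=X^\top e_1$ lies in $\mathcal V_t$ and satisfies $\|x\|\le\|X\|_*$. Using piece $t$,

$$
F(X)\ge\lambda\big(\|x\|-a_0^\top x-T\kappa-\kappa/4\big)\ge-\frac{\lambda}{6T}.
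$$

On the other hand, $\bar x=a_0+\frac1T\sum_{j=1}^Ta_j$ has norm $s$ and satisfies $\phi_T(\bar x)=-\lambda s^2$. Therefore

$$
F^*\le F(e_1\bar x^\top)\le-\lambda(s^2-s)\le-\frac{\lambda}{2T}.
$$

Subtracting the two bounds gives the error $\lambda/(3T)$. Since $f\ge-\lambda s^2$ and $F^*\le-\lambda s^2+\lambda s$, every minimizer has $\|X^*\|_*\le s\le\sqrt2$. $\square$
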